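\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem*{assDGP}{Assumption DGP}
\newtheorem*{assNU}{Assumption NU}
\theoremstyle{remark}
\newtheorem*{notation}{Notation}
\setlist[enumerate,1]{label=\upshape(\roman*)}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ob}{\bar{O}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\TV}{TV}

\title{Quasi-Cointegration as Predictive Regression:\\ Global Equivalence and its Exact Rate}
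\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Duffy and Simons (2023) showed that a VAR with roots within $O(n^{-1})$ of unity has the same local limiting experiment, for its long-run parameters, as a predictive regression. We determine how far this equivalence extends and how accurate it is. If the dominant roots lie within $\delta$ of unity, the Le Cam distance between the Gaussian VAR and a predictive regression, paired with a separate sample for the short-run parameters, is of exact order $(\delta+n^{-1})^{1/2}$. The bound is global: no parameter is localised, the cointegrating coefficients and trends are unrestricted, and Jordan blocks are allowed. Equivalence thus holds if and only if $\delta\to0$. For fixed $\delta$ it fails even for tests of a single cointegrating coefficient. When the errors merely have finite variance, the local quasi-likelihood ratio processes of the two models agree to the same order.
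\end{abstract}

\section{Introduction}

Efficient inference on the cointegrating relationships in a vector autoregression (VAR) relies on some roots being exactly unity, and Elliott (1998) showed that departures of order $n^{-1}$ can distort it badly. Duffy and Simons (2023; henceforth DS) responded by defining the long-run relationships through the invariant subspace of the $q$ largest roots. These \emph{quasi-cointegrating} relationships remain identified when no root equals unity. The main theorem of DS (their Theorem~3.1) connects inference on them to a much studied problem: under local-to-unity asymptotics, the loglikelihood ratio process of the VAR has the same finite-dimensional limits as that of a predictive regression. This suggests carrying over to the VAR methods such as those of Campbell and Yogo (2006), Jansson and Moreira (2006) and Elliott, M\"uller and Watson (2015).

That theorem leaves three matters open. It requires the dominant roots to lie within $O(n^{-1})$ of unity, although quasi-cointegration is designed for roots in a fixed neighbourhood of unity. It is local, since every parameter is confined to a shrinking neighbourhood of a given point. And finite-dimensional convergence supplies neither a uniform bound on differences in risk nor a rate.

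This paper settles all three. We first put the VAR into an exact triangular form, which is available whatever its dominant roots (Section~\ref{sec:model}). Let those roots lie within $\delta$ of unity. We then show that the Le Cam distance between the Gaussian VAR and a predictive regression, over the whole parameter space, is at most a multiple of
\[
\kappa:=(\delta+n^{-1})^{1/2}
\]
(Theorem~\ref{thm:upper}). The roots may approach unity arbitrarily slowly, at different rates, and along complex directions. The short-run dynamics and the error variance may be unknown, in which case the predictive regression is paired with a sample that is informative only about them.

For that comparison the rate $\kappa$ is exact, for all $n$ and $\delta$. Moreover, when $\delta$ is fixed, tests on a cointegrating coefficient can have strictly less power in the VAR than in the predictive regression (Theorem~\ref{thm:lower}). Finally, without normality, we extend the approximation of the likelihood ratio process in DS from $\delta=O(n^{-1})$ to all $\delta=o(1)$, uniformly in the local parameter and with a rate (Theorem~\ref{thm:quasi}). All proofs are given in the appendices.

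\begin{notation}
$\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|\cdot\|_F$ the Frobenius norm, and $\|x\|_W^2:=x^\T Wx$. $L$ is the lag operator. A prime marks an alternative parameter value, never a transpose. $\TV(P,Q):=\sup_B|P(B)-Q(B)|$. The positive constants $c$ and $C$ may change from line to line. They depend only on the dimension $p$, the lag order $k$ and the bound $M$ introduced below, and in the non-Gaussian case also on the law of the standardised errors.
\end{notation}

\section{A triangular form for the VAR without unit roots}\label{sec:model}

\subsection{Model and assumptions}

DS consider the $p$-dimensional model
\begin{equation}\label{eq:var}
y_t=\mu_0+\mu_1t+x_t,\qquad x_t=\sum_{i=1}^k\Phi_ix_{t-i}+\varepsilon_t,\qquad x_t=0\text{ for }t\le0,
\end{equation}
whose roots are the zeros of $\det(\lambda^kI-\sum_i\Phi_i\lambda^{k-i})$. Let $p=r+q$ with $r,q\ge1$. The long-run parameters are the matrices $A\in\mathbb{R}^{r\times q}$ and $\Lambda\in\mathbb{R}^{q\times q}$ for which
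\begin{equation}\label{eq:inv}
R\Lambda^k=\sum_{i=1}^k\Phi_iR\Lambda^{k-i},\qquad R:=\begin{bmatrix}A\\I_q\end{bmatrix},
\end{equation}
and the eigenvalues of $\Lambda$ are the $q$ largest roots. The rows of $[I_r,-A]$ span the quasi-cointegrating space. Put
\[
T_A:=\begin{bmatrix}I_r&-A\\0&I_q\end{bmatrix},\qquad G:=\begin{bmatrix}0_{r\times q}\\I_q\end{bmatrix}.
\]

\begin{prop}\label{prop:tri}
For any $(A,\Lambda)$, the identity
\begin{equation}\label{eq:factor}
T_A\Bigl(I_p-\sum_{i=1}^k\Phi_iL^i\Bigr)=\Psi(L)\begin{bmatrix}I_r&-A\\0&I_q-\Lambda L\end{bmatrix}
\end{equation}
is a bijection between the coefficients $\{\Phi_i\}$ satisfying \eqref{eq:inv} and the polynomials $\Psi(L)=I_p-\sum_{i=1}^k\Psi_iL^i$ with $\Psi_kG=0$. The nonzero roots of the VAR are the nonzero eigenvalues of $\Lambda$ and the reciprocals of the zeros of $\det\Psi$.
\end{prop}

Partition $y_t=(y_{1t}^\T,z_t^\T)^\T$ with $z_t\in\mathbb{R}^q$, and let $s_t:=(z_t^\T,1,t)^\T$, which has dimension $d:=q+2$. By the proposition, \eqref{eq:var} is a special case, with $e_t=T_A\varepsilon_t$, of
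\begin{equation}\label{eq:tri}
y_{1t}=\theta_1s_t+u_t,\qquad z_t=\theta_2s_{t-1}+v_t,\qquad\Psi(L)w_t=e_t,\qquad t=1,\dots,n,
\end{equation}
where $w_t:=(u_t^\T,v_t^\T)^\T$. The first $q$ columns of $\theta_1$ and $\theta_2$ are $A$ and $\Lambda$, and their last two columns hold intercepts and trend coefficients. We stack $\theta_1$ on $\theta_2$ to form $\theta\in\mathbb{R}^{p\times d}$. We also write $\Psi(L)w_t=w_t-\psi W_{t-1}$, where $W_{t-1}$ stacks $u_{t-1},\dots,u_{t-k}$ and $v_{t-1},\dots,v_{t-k+1}$, and $\psi$ collects the free coefficients of $\Psi$.

\begin{assDGP}
$\{y_t\}_{t=1}^n$ follows \eqref{eq:tri}, where:
\begin{enumerate}[label=\upshape DGP\arabic*,leftmargin=1.6cm]
\item $e_t=\Upsilon\nu_t$, with $\{\nu_t\}$ i.i.d., $\E\nu_t=0$, $\E\nu_t\nu_t^\T=I_p$ and $V:=\Upsilon\Upsilon^\T$;
\item $w_t=0$ for $t\le0$, and $z_0$ is a known constant.
\end{enumerate}
\end{assDGP}

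\begin{assNU}
Let $\delta\in[0,1]$ and $M\ge2$ be given.
\begin{enumerate}[label=\upshape NU\arabic*,leftmargin=1.6cm]
\item Every eigenvalue $\lambda$ of $\Lambda$ has $|\lambda-1|\le\delta$ and $|\lambda|\le1+M/n$.
\item $\|\Psi(x)\|\le M$ and $\|\Psi(x)^{-1}\|\le M$ for complex $|x|\le1$, and $M^{-1}I_p\le V\le MI_p$.
\end{enumerate}
\end{assNU}

Let $\Theta_n(\delta)$ be the set of $\theta$ satisfying NU1, and $\HH$ the compact set of $\eta:=(\psi,V)$ satisfying NU2. The full parameter is $\vartheta:=(\theta,\eta)$. For small $\delta$, the eigenvalues of $\Lambda$ are automatically the $q$ largest roots.

With $\delta=1-\rho$, NU1 contains the region $\mathcal{L}^\rho_{\mathrm{LU}}$ that DS allow for the dominant roots. Their local-to-unity assumption LOC implies NU, for some $M$ and all large $n$, with $\delta=O(n^{-1})$. We place no bound on $A$, $\|\Lambda\|$, $z_0$ or the deterministic terms. Nor need $\Lambda$ be diagonalisable, so series that are nearly integrated of order two or more are included. The long-run variance of $w_t$ is
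\[
\Omega=\Omega(\eta):=JJ^\T,\qquad J:=\Psi(1)^{-1}\Upsilon .
\]
When $\Lambda=I_q$, this is the matrix that DS write as $K\Sigma K^\T$.

\subsection{Connections to the literature}

The closest result to ours is Theorem~3.1 of DS. Other limiting experiments for persistent series are obtained by Jeganathan (1995), Jansson and Moreira (2006), Hallin, van den Akker and Werker (2016) and Werker and Zhou (2022). These are also local, and concern weak convergence. A second strand allows a wider range of roots but studies particular statistics. Magdalinos and Phillips (2009) analyse least squares with moderately integrated regressors. Mikusheva (2007) gives uniform distributional approximations for scalar autoregressions, and Holberg and Ditlevsen (2023) do so for the sample covariances of a VAR(1) whose large roots are diagonalisable. Such results do not compare all the procedures available in two models. We know of no earlier bound, upper or lower, on the global Le Cam distance between a VAR and a predictive regression.

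Several of our tools are adapted from elsewhere. Proposition~\ref{prop:tri} is an instance of the division of matrix polynomials (Gohberg, Lancaster and Rodman, 1982), and for $\Lambda=I_q$ it gives the triangular system of Phillips (1991). The lower bound on the sample information in Lemma~\ref{lem:gram} uses the block small-ball method of Simchowitz et al.\ (2018). Lemma~\ref{lem:decouple} is a quadratic-cost version of the asymptotic independence bounds of Pimentel (2022) and Tudor (2023), proved by the transport argument of Ledoux, Nourdin and Peccati (2015).

Coupling likelihood processes and then patching local approximations together is the classical route to asymptotic equivalence (Le Cam, 1986, Ch.~5; Nussbaum, 1996). The patching is commonly done by splitting the sample. We use instead the familiar fact that a posterior draw has the same joint law with the data as the true parameter does. This requires no independence across observations and loses nothing in the rate.

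\section{Equivalence with a predictive regression}

\subsection{Formulation of the problem}

Let $\mathcal{E}=\{P_\vartheta\}$ and $\mathcal{F}=\{Q_\vartheta\}$ be experiments with a common parameter space. Their Le Cam distance $\Delta(\mathcal{E},\mathcal{F})$ is the larger of $\inf_{\mathsf K}\sup_\vartheta\TV(\mathsf KP_\vartheta,Q_\vartheta)$ and the same quantity with $P$ and $Q$ interchanged, where $\mathsf K$ ranges over Markov kernels.

In Sections 3.1--3.3 the errors are Gaussian. Let $\VV_n(\delta)$ be the experiment of observing $\{y_t\}_{t=1}^n$ under DGP, with $\vartheta\in\Theta_n(\delta)\times\HH$. Let $\VV_n^\eta(\delta)$ be the subexperiment in which $\eta$ is known. The \emph{predictive regression} with the same $\theta$ is
\begin{equation}\label{eq:pr}
y_t^*=\begin{bmatrix}y_{1t}^*\\z_t^*\end{bmatrix}=\theta s_{t-1}^*+\xi_t,\qquad s_t^*:=(z_t^{*\T},1,t)^\T,\qquad z_0^*=z_0 .
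\end{equation}
Let $\PP_n^\Omega(\delta)$ be the experiment of observing $\{y_t^*\}_{t=1}^n$, where $\theta\in\Theta_n(\delta)$ and the $\xi_t$ are i.i.d.\ $\mathrm N[0,\Omega]$ with $\Omega$ known. This is the model with which DS compare the VAR.

When $\eta$ is unknown, the comparison experiment must also carry information on $\eta$. We define $\PP_n(\delta)$ in two stages.
\begin{enumerate}
\item Observe a sample $\{w_t^\circ\}_{t=1}^n$ with the same law as $\{w_t\}_{t=1}^n$. Let $\hat\eta$ be a (measurably chosen) point of $\HH$ nearest to the least squares estimate of $\eta$ from this sample, and put $\hat\Omega:=\Omega(\hat\eta)$.
\item Given the first stage, observe the predictive regression \eqref{eq:pr} with errors that are i.i.d.\ $\mathrm N[0,\hat\Omega]$.
\end{enumerate}
The second stage is thus a predictive regression whose error variance is known exactly. We call an experiment \emph{separable} if its likelihood is the product of a factor free of $\theta$ and a factor free of $\eta$. Plainly $\PP_n(\delta)$ is separable.

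\subsection{Global equivalence}

\begin{thm}\label{thm:upper}
Suppose DGP and NU hold with Gaussian errors. For all $n\ge2$, $\delta\in[0,1]$ and $z_0\in\mathbb{R}^q$:
\begin{enumerate}
\item $\Delta[\VV_n^\eta(\delta),\PP_n^{\Omega(\eta)}(\delta)]\le C(\delta+n^{-1})^{1/2}$ for every $\eta\in\HH$;
\item $\Delta[\VV_n(\delta),\PP_n(\delta)]\le C(\delta+n^{-1})^{1/2}$.
\end{enumerate}
\end{thm}

Consider any test or confidence set for $A$ that is valid in the predictive regression over $\Theta_n(\delta)$, for each known $\Omega$. By conditioning on the first stage, it is valid in $\PP_n(\delta)$. Part~(ii) then gives a (randomised) counterpart in the VAR that does not use the value of $\eta$. Its rejection or coverage probabilities are within $C\kappa$ of those in $\PP_n(\delta)$, simultaneously at all parameter values. In the other direction, part~(i) shows that any power function attainable in the VAR, even with $\eta$ known, is attainable to within $C\kappa$ in the predictive regression.

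For roots within $O(n^{-1})$ of unity, the case treated by DS, the error is $O(n^{-1/2})$. For roots within $n^{-\gamma}$ of unity, with $\gamma\in(0,1)$, it is $O(n^{-\gamma/2})$.

\subsection{Sharpness}

Let $\mathsf N$ denote the standard normal distribution function, and let $\mathsf N(c_\alpha)=1-\alpha$.

\begin{thm}\label{thm:lower}
Suppose DGP and NU hold with Gaussian errors.
\begin{enumerate}
\item For all $n\ge2$, $\delta\in[0,1]$ and every separable experiment $\mathcal{F}$ on $\Theta_n(\delta)\times\HH$, we have $\Delta[\VV_n(\delta),\mathcal{F}]\ge c(\delta+n^{-1})^{1/2}$. In particular,
\[
c(\delta+n^{-1})^{1/2}\le\Delta[\VV_n(\delta),\PP_n(\delta)]\le C(\delta+n^{-1})^{1/2}.
\]
\item Fix $\delta,\alpha\in(0,1)$ and $a>0$, and put $\lambda:=1-\delta$. There are a null point $(\theta^0,\eta^0)$ with $A=0$, and alternatives $(\theta^n,\eta^n)$ with $A_{11}=a\{(1-\lambda^2)/n\}^{1/2}$ and $\eta^n\to\eta^0$, all having $\Lambda=\lambda I_q$, such that the following holds. In $\VV_n(\delta)$, every sequence of tests with asymptotic level $\alpha$ at the null has limiting power at most
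\[
\mathsf N(\lambda^ka-c_\alpha).
\]
In $\PP_n(\delta)$, the one-sided $t$ test of $A_{11}=0$ has limiting rejection probability $\alpha$ at $\theta^0$ and $\mathsf N(a-c_\alpha)$ at $\theta^n$, along any sequence of nuisance parameters tending to $\eta^0$.
\end{enumerate}
\end{thm}

Hence $\VV_n(\delta_n)$ and $\PP_n(\delta_n)$ are asymptotically equivalent if and only if $\delta_n\to0$. Part~(ii) shows that the failure at fixed $\delta$ affects inference on $A$ itself, and is not a product of how the nuisance parameters are labelled. The loss can be appreciable. In their term structure application, DS take $k=8$ and allow roots down to $0.979$. At these values $\lambda^{-2k}\approx1.40$, so in the design of part~(ii) the VAR asymptotically needs at least 40 per cent more observations to match the power of the predictive regression.

\subsection{Asymptotics of the quasi-loglikelihood ratio process}

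The theorem of DS concerns the Gaussian criterion with the deterministic terms concentrated out, and does not need the VAR errors to be normal. We now extend it in that form. Let $\Sigma:=\var(\varepsilon_t)$, and let $\tilde\Sigma$ be a possibly random, positive definite weight matrix. For $\{\Phi_i'\}$ obtained from $(A',\Lambda',\psi')$ through \eqref{eq:factor}, put
\[
\ell_n(A',\Lambda',\psi'):=-\frac12\min_{m_0,m_1}\sum_{t=1}^n\Bigl\|y_t-m_0-m_1t-\sum_{i=1}^k\Phi_i'y_{t-i}\Bigr\|^2_{\tilde\Sigma^{-1}},
\]
and $\ell_n^*(A',\Lambda'):=\max_{\psi'}\ell_n(A',\Lambda',\psi')$. On the same probability space, generate \eqref{eq:pr} with $z_0^*=0$, no intercept or trend, and $\xi_t:=\Psi(1)^{-1}T_A\varepsilon_t$. Put
\[
\ell_n^{\mathrm{PR}}(A',\Lambda'):=-\frac12\min_{m_0,m_1}\sum_{t=1}^n\Bigl\|y_t^*-m_0-m_1t-\begin{bmatrix}A'\\\Lambda'\end{bmatrix}z_{t-1}^*\Bigr\|^2_{\Omega^{-1}}.
\]
The appropriate local parameter is
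\[
\pi:=n^{1/2}\begin{bmatrix}A'-A\\\Lambda'-\Lambda\end{bmatrix}\Gamma_z^{1/2},\qquad\Gamma_z:=\sum_{j=0}^{n-1}\Lambda^j(\Lambda^j)^\T .
\]

\begin{thm}\label{thm:quasi}
Suppose $\{y_t\}$ follows \eqref{eq:var}, and $e_t=T_A\varepsilon_t$ satisfies DGP1 with a fixed law for $\nu_t$. Let the parameters vary with $n$ in any way that satisfies NU with $\delta=\delta_n\to0$. Suppose that $\sigma_n:=\|\Sigma^{1/2}\tilde\Sigma^{-1}\Sigma^{1/2}-I_p\|=o_p(1)$, as holds for $\tilde\Sigma=\Sigma$ and for the least squares residual variance. Then for each $M'<\infty$,
\[
\sup_{\|\pi\|\le M'}\bigl|\{\ell_n^*(A',\Lambda')-\ell_n^*(A,\Lambda)\}-\{\ell_n^{\mathrm{PR}}(A',\Lambda')-\ell_n^{\mathrm{PR}}(A,\Lambda)\}\bigr|=\{(\delta_n+n^{-1})^{1/2}+\sigma_n\}\,O_p(1).
\]
The same holds with $\ell_n(\cdot,\cdot,\psi')$ in place of $\ell_n^*$, uniformly over $\|\psi'-\psi\|\le M'n^{-1/2}$.
\end{thm}

DS restrict the maximisation defining $\ell_n^*$ to VARs whose $q$ largest roots are the eigenvalues of $\Lambda'$. The proof shows that this restriction is slack with probability approaching one. Under their assumption LOC, $n^{-1}\Gamma_z$ has a positive definite limit, so $\pi$ is their local parameter up to a convergent nonsingular map. Their limit for the concentrated likelihood then follows from the standard limit theory for the predictive regression (Phillips, 1988).

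\section{Conclusion}

The correspondence that DS found between quasi-cointegration and predictive regression is not tied to local-to-unity asymptotics. It holds for all bounded losses, over the entire parameter space and with unknown short-run dynamics, precisely when the dominant roots tend to unity. Its error is of exact order $(\delta+n^{-1})^{1/2}$.

Some limits should be noted. The dimension and lag order are fixed throughout. The kernels behind Theorem~\ref{thm:upper} are shown to exist but are not constructed, although for statistics built from local likelihood ratios Theorem~\ref{thm:quasi} makes the transfer explicit. The matching lower bound concerns the full parameter $(\theta,\eta)$, and we do not claim that the rate is optimal when $\eta$ is known.

\section{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Ambrosio, L., N. Gigli and G. Savar\'e (2008): \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser.
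\item Campbell, J. Y. and M. Yogo (2006): ``Efficient tests of stock return predictability,'' \emph{Journal of Financial Economics}, 81, 27--60.
\item Duffy, J. A. and J. R. Simons (2023): ``Cointegration without unit roots,'' arXiv:2002.08092, version of April 2023.
\item Elliott, G. (1998): ``On the robustness of cointegration methods when regressors almost have unit roots,'' \emph{Econometrica}, 66, 149--158.
\item Elliott, G., U. K. M\"uller and M. W. Watson (2015): ``Nearly optimal tests when a nuisance parameter is present under the null hypothesis,'' \emph{Econometrica}, 83, 771--811.
\item Gohberg, I., P. Lancaster and L. Rodman (1982): \emph{Matrix Polynomials}. Academic Press.
\item Hallin, M., R. van den Akker and B. J. M. Werker (2016): ``Semiparametric error-correction models for cointegration with trends: pseudo-Gaussian and optimal rank-based tests of the cointegration rank,'' \emph{Journal of Econometrics}, 190, 46--61.
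\item Holberg, C. and S. Ditlevsen (2023): ``Uniform inference for cointegrated vector autoregressive processes,'' arXiv:2306.03632.
\item Janson, S. (1997): \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Jansson, M. and M. J. Moreira (2006): ``Optimal inference in regression models with nearly integrated regressors,'' \emph{Econometrica}, 74, 681--714.
\item Jeganathan, P. (1995): ``Some aspects of asymptotic theory with applications to time series models,'' \emph{Econometric Theory}, 11, 818--887.
\item Le Cam, L. (1986): \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.
\item Ledoux, M., I. Nourdin and G. Peccati (2015): ``Stein's method, logarithmic Sobolev and transport inequalities,'' \emph{Geometric and Functional Analysis}, 25, 256--306.
\item Magdalinos, T. and P. C. B. Phillips (2009): ``Limit theory for cointegrated systems with moderately integrated and moderately explosive regressors,'' \emph{Econometric Theory}, 25, 482--526.
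\item Mikusheva, A. (2007): ``Uniform inference in autoregressive models,'' \emph{Econometrica}, 75, 1411--1452.
\item Nussbaum, M. (1996): ``Asymptotic equivalence of density estimation and Gaussian white noise,'' \emph{Annals of Statistics}, 24, 2399--2430.
\item Phillips, P. C. B. (1988): ``Regression theory for near-integrated time series,'' \emph{Econometrica}, 56, 1021--1043.
\item Phillips, P. C. B. (1991): ``Optimal inference in cointegrated systems,'' \emph{Econometrica}, 59, 283--306.
\item Pimentel, L. P. R. (2022): ``Integration by parts and the KPZ two-point function,'' \emph{Annals of Probability}, 50, 1755--1780.
\item Simchowitz, M., H. Mania, S. Tu, M. I. Jordan and B. Recht (2018): ``Learning without mixing: towards a sharp analysis of linear system identification,'' \emph{Proceedings of the 31st Conference on Learning Theory}, 439--473.
\item Torgersen, E. (1991): \emph{Comparison of Statistical Experiments}. Cambridge University Press.
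\item Tudor, C. A. (2023): ``Multidimensional Stein method and quantitative asymptotic independence,'' arXiv:2302.09946.
\item Werker, B. J. M. and B. Zhou (2022): ``Semiparametric testing with highly persistent predictors,'' \emph{Journal of Econometrics}, 227, 347--370.
\end{list}

\appendix
\part*{Appendices}

DGP and NU are maintained throughout. Except in the proofs of Proposition~\ref{prop:tri} and Theorem~\ref{thm:lower}, we assume that $\kappa\le\kappa_0$ for a sufficiently small constant $\kappa_0$; in particular $n\ge\kappa_0^{-2}$. This costs nothing, because $\Delta\le1$ in Theorem~\ref{thm:upper} and $\kappa\to0$ in Theorem~\ref{thm:quasi}. In each appendix the proofs follow the statements.

\section{Representation theory}

We use one normalisation for all configurations of roots, trends and initial values. We have $s_t=Fs_{t-1}+Dv_t$, where $D:=[I_q,0_{q\times2}]^\T$, and $F$ is $\theta_2$ with the rows $(0_{1\times q},1,0)$ and $(0_{1\times q},1,1)$ appended. The eigenvalues of $F$ are those of $\Lambda$, together with two at unity. Put $\varrho:=e^{-(M+1)/n}$, so that $\varrho F$ has spectral radius at most $e^{-1/n}$, and define
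\[
\Gamma:=\sum_{j\ge0}\varrho^{2j}F^j(DD^\T+n^{-1}s_0s_0^\T)(F^j)^\T .
\]
This is positive definite, because the columns of $[D,s_0,Fs_0]$ span $\mathbb{R}^d$. Set $N:=\Gamma^{-1/2}F\Gamma^{1/2}$, $B:=\Gamma^{-1/2}D$ and $\zeta_t:=\Gamma^{-1/2}s_t$, so that
\begin{equation}\label{eq:zeta}
\zeta_t=N\zeta_{t-1}+Bv_t .
\end{equation}

\begin{lem}\label{lem:norm}~
\begin{enumerate}
\item $\sum_{j\ge0}\varrho^{2j}N^j(BB^\T+n^{-1}\zeta_0\zeta_0^\T)(N^j)^\T=I_d$. Hence $\sum_{j\le n}(\|N^jB\|_F^2+n^{-1}\|N^j\zeta_0\|^2)\le C$.
\item $\|N-I_d\|+\|B\|+n^{-1/2}\|\zeta_0\|\le C\kappa$.
\item For $a\in\mathbb{R}^d$, any matrix $X$ with $d$ rows, and any integer $m\in[d,n]$,
\[
\sum_{j\ge0}\varrho^{2j}\|a^\T N^jX\|^2\le C(n/m)^{2d}\sum_{j<m}\|a^\T N^jX\|^2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:tri}]
For an arbitrary sequence $\{x_t\}$, put $z_t=G^\T x_t$, $u_t=[I_r,-A]x_t$ and $v_t=z_t-\Lambda z_{t-1}$. The linear map $(x_{t-1},\dots,x_{t-k})\mapsto(z_{t-k},W_{t-1})$ is a bijection, since the $z$'s can be recovered recursively from $z_{t-k}$ and the $v$'s. When $W_{t-1}=0$ we have $x_{t-i}=R\Lambda^{k-i}z_{t-k}$. As $T_AR=G$, we have $w_t=T_A(x_t-R\Lambda z_{t-1})$, and so
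\[
T_A\Bigl(x_t-\sum_i\Phi_ix_{t-i}\Bigr)=w_t-T_A\Bigl(\sum_i\Phi_ix_{t-i}-R\Lambda z_{t-1}\Bigr).
\]
In the new coordinates, the coefficient on $z_{t-k}$ in the last bracket is $\sum_i\Phi_iR\Lambda^{k-i}-R\Lambda^k$. Thus \eqref{eq:inv} holds exactly when the right side has the form $w_t-\psi W_{t-1}$. This is \eqref{eq:factor}, in which $\{\Phi_i\}$ and $\psi$ determine each other. Taking determinants in \eqref{eq:factor} gives the roots.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
\textbf{(i).} This restates the definition of $\Gamma$, and $\varrho^{-2j}\le C$ for $j\le n$.

\textbf{(ii).} By (i), $\varrho^2NN^\T+BB^\T+n^{-1}\zeta_0\zeta_0^\T=I_d$. Let $N_0$ be the strictly triangular part of a complex Schur form of $N$. The diagonal entries of that form are within $\delta$ of unity. Taking traces,
\[
\varrho^2\|N_0\|_F^2+\|B\|_F^2+n^{-1}\|\zeta_0\|^2\le d\{1-\varrho^2(1-\delta)^2\}\le C\kappa^2 ,
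\]
and $\|N-I_d\|\le\delta+\|N_0\|$.

\textbf{(iii).} Let $l:=\lfloor m/d\rfloor$, $P:=(\varrho N)^l$ and $\mathbf X:=[X,\varrho NX,\dots,(\varrho N)^{l-1}X]$. By Parseval's identity, the left side equals
\[
\sum_{i\ge0}\|a^\T P^i\mathbf X\|^2=\frac1{2\pi}\int_0^{2\pi}\|a^\T(I-e^{\mathrm i\omega}P)^{-1}\mathbf X\|^2\,\mathrm d\omega .
\]
Let $|x|=1$. By the Cayley--Hamilton theorem, the adjugate of $I-xP$ is $\sum_{j<d}c_j(x)P^j$. Here $|c_j(x)|\le C$, because the eigenvalues of $P$, and hence the coefficients of its characteristic polynomial, are bounded. Also $|\det(I-xP)|\ge(1-e^{-l/n})^d\ge c(m/n)^d$. The integrand is therefore at most $C(n/m)^{2d}\sum_{j<d}\|a^\T P^j\mathbf X\|^2$, and $dl\le m$.
\end{proof}

\section{Perturbation theory}

Let $\vartheta$ be the true parameter, and $\vartheta'=(\theta',\psi',V')$ any other value. Let $w_t'$ be the residual of the first two equations of \eqref{eq:tri} at $\theta'$, with $w_t':=0$ for $t\le0$, and put $e_t':=\Psi'(L)w_t'$. Define
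\begin{equation}\label{eq:local}
h:=n^{1/2}(\theta'-\theta)\Gamma^{1/2},\qquad f:=n^{1/2}(\psi'-\psi),\qquad g:=n^{1/2}\Upsilon^{-1}(V'-V)\Upsilon^{-\T}.
\end{equation}
Partition $h$ into $h_1$ and $h_2$ in the same way as $\theta$. Let $U:=T_AT_{A'}^{-1}$ and $Z_t:=(\zeta_t^\T,W_t^\T)^\T$. The following bounds are deterministic, and do not require $\vartheta'$ to be near $\vartheta$.

\begin{lem}\label{lem:pert}
There are matrices $a$ and $b$, depending only on $\vartheta$ and $\vartheta'$, such that
\begin{equation}\label{eq:resid}
Ue_t'=e_t-n^{-1/2}[a,b]Z_{t-1},\qquad t>k,
\end{equation}
and the following hold.
\begin{enumerate}
\item $\|U-I\|=\|U^{-1}-I\|\le C\kappa n^{-1/2}\|h\|$.
\item $\|U^{-1}a-\Psi'(1)h\|\le C\kappa\|h\|(1+\|\psi'\|)$ and $\|b-f\|\le C\kappa\|h\|\|U\|\|\psi'\|$.
\item If $\eta'\in\HH$ and $\kappa\|a\|\le c$, then $\|h\|\le C\|a\|$ and $\|f\|\le\|b\|+C$.
\end{enumerate}
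\end{lem}

\begin{proof}
The only nonzero block of $U-I=I-U^{-1}$ is the upper right one, $A'-A=n^{-1/2}h_1B$. This gives (i).

For $t\ge1$ we have $w_t'=w_t-n^{-1/2}\gamma_t$, where $\gamma_t$ stacks $h_1\zeta_t$ on $h_2\zeta_{t-1}$. Let $\tilde h$ stack $h_1N$ on $h_2$. By \eqref{eq:zeta}, the terms in $h_1Bv_t$ cancel from $Uw_t'$, leaving
\[
Uw_t'=w_t-n^{-1/2}U\tilde h\zeta_{t-1}.
\]
Now let $t>k$ and $1\le j\le k$. Since $\|N^{-1}\|\le2$, we may solve \eqref{eq:zeta} backwards. This shows that $\gamma_{t-j}-\tilde hN^{-j}\zeta_{t-1}$ is linear in $v_{t-1},\dots,v_{t-j}$, with coefficients bounded by $C\kappa\|h\|$. The vector $v_{t-j}$ enters only its last $q$ rows, and $\Psi_k'G=0$. Hence
\[
\Psi_j'\gamma_{t-j}=\Psi_j'(\tilde hN^{-j}\zeta_{t-1}+c_jW_{t-1}),\qquad\|c_j\|\le C\kappa\|h\| .
\]
Substituting these expressions and $w_t=e_t+\psi W_{t-1}$ into $Ue_t'=Uw_t'-U\sum_j\Psi_j'w_{t-j}'$ gives \eqref{eq:resid}, with
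\[
a=U\Bigl(\tilde h-\sum_j\Psi_j'\tilde hN^{-j}\Bigr),\qquad b=f+n^{1/2}(U-I)\psi'-U\sum_j\Psi_j'c_j .
\]
Part (ii) follows from (i) and Lemma~\ref{lem:norm}(ii). If $\eta'\in\HH$, then (i) and (ii) give
\[
\|h\|\le M\|\Psi'(1)h\|\le C(1+\kappa\|h\|)\|a\|+C\kappa\|h\| .
\]
When $\kappa$ and $\kappa\|a\|$ are small, this rearranges to $\|h\|\le C\|a\|$. The bound on $f$ then follows from (ii).
\end{proof}

\section{Asymptotics}

With Gaussian errors, we write $Y=\Ob(x)$ if
\[
\E\min\{\|Y\|/x,\ \kappa^{-1}\}^m\le C_m\quad\text{for every }m\ge1,
\]
uniformly in $n$, $\delta$, $z_0$ and $\vartheta$. An event is \emph{negligible} if its probability is at most $C_m\kappa^m$ for every $m$. In the setting of Theorem~\ref{thm:quasi}, $\Ob$ is to be read as $O_p$, and negligible means having probability $o(1)$. In both cases:
\begin{enumerate}[label=(O\arabic*),leftmargin=1.4cm]
\item $\Ob$ obeys the usual rules for sums and products, and is unaffected by changes on a negligible event;
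\item if $Y=\Ob(\kappa)$, then $\{\|Y\|>c\}$ is negligible;
\item if $Y$ is a polynomial of degree at most two in $\{\nu_t\}$ and $\E\|Y\|\le Cx$, then $Y=\Ob(x)$.
\end{enumerate}
In the Gaussian case, (O3) holds because all $L^m$ norms of Gaussian polynomials of bounded degree are equivalent (Janson, 1997, Ch.~5). In that case the Cauchy--Schwarz inequality also gives:
\begin{enumerate}[label=(O\arabic*),leftmargin=1.4cm,start=4]
\item if $Y=\Ob(1)$ and $\E X^2\le C\kappa^2$, then $\E\min\{|XY|,1\}\le C\kappa$.
\end{enumerate}

For a $p\times p$ matrix $\tilde J$, let $\zeta_t(\tilde J):=N\zeta_{t-1}(\tilde J)+BG^\T\tilde J\nu_t$, started at $\zeta_0$. This is $\Gamma^{-1/2}s_t^*$ when \eqref{eq:pr} is driven by $\xi_t=\tilde J\nu_t$. With sums over $t=1,\dots,n$, put
\[
S(\tilde J):=n^{-1/2}\sum\nu_t\zeta_{t-1}(\tilde J)^\T,\qquad H(\tilde J):=n^{-1}\sum\zeta_{t-1}(\tilde J)\zeta_{t-1}(\tilde J)^\T .
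\]
Define $(S_W,H_W)$ and $(S_Z,H_Z)$ likewise, with $W_{t-1}$ and $Z_{t-1}$ in place of $\zeta_{t-1}(\tilde J)$. Let $S_V:=n^{-1/2}\sum(\nu_t\nu_t^\T-I_p)$, and
\[
\Q(x;S,H):=\tr(xS^\T)-\tfrac12\tr(xHx^\T).
\]

\begin{lem}\label{lem:gram}
If $\tilde J$ is nonrandom and $\|\tilde J\|+\|\tilde J^{-1}\|\le C$, then $S(\tilde J)$, $H(\tilde J)$ and $H(\tilde J)^{-1}$ are $\Ob(1)$. For any random $\hat J$ with $\|\hat J\|\le C$,
\[
\|S(\hat J)-S(J)\|+\|H(\hat J)-H(J)\|\le\|\hat J-J\|\,\Ob(1).
\]
\end{lem}

\begin{lem}\label{lem:mom}~
\begin{enumerate}
\item $cI\le\E H_W\le CI$, and $S_W$, $H_W$ and $H_W^{-1}$ are $\Ob(1)$. With Gaussian errors, $H_W=\E H_W+\Ob(n^{-1/2})$ and $S_V=\Ob(1)$.
\item $\E\|n^{-1}\sum\zeta_{t-1}(J)W_{t-1}^\T\|\le C\kappa$.
\item $S_Z=[S(J),S_W]+\Ob(\kappa)$, $H_Z=\diag\{H(J),H_W\}+\Ob(\kappa)$ and $H_Z^{-1}=\Ob(1)$.
\item $n^{-1/2}Z_t=\Ob(\kappa)$ for $0\le t\le k$. Hence (iii) still holds if the first $k$ summands of $S_Z$ and $H_Z$ are omitted.
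\end{enumerate}
\end{lem}

The map from $\{y_t\}$ to $\{e_t'\}$ has unit Jacobian. Up to a constant, the exact Gaussian loglikelihood is therefore $\mathcal L_n(\vartheta'):=-\frac n2\log\det V'-\frac12\sum\|e_t'\|^2_{V'^{-1}}$.

\begin{lem}\label{lem:exp}
Suppose the errors are Gaussian. Let $\vartheta'$ be a random element of $\Theta_n(\delta)\times\HH$, which may depend on the data in any way, with $(h,f,g)=\Ob(1)$. Then
\[
\mathcal L_n(\vartheta')-\mathcal L_n(\vartheta)=\Q(J^{-1}h;S(J),H(J))+\Q(\Upsilon^{-1}f;S_W,\E H_W)+\tfrac12\Q(g;S_V,I_p)+\Ob(\kappa).
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
Write $\zeta_t(\tilde J)=N^t\zeta_0+\chi_t$, and put $\Pi:=\sum_{j\ge0}\varrho^{2j}N^jBB^\T(N^j)^\T\le I_d$. For $t\le n$ we have $\E\chi_t\chi_t^\T\le C\Pi$. Together with Lemma~\ref{lem:norm}(i), this gives
\begin{equation}\label{eq:energy}
\sum_{t=0}^n\E\|\zeta_t(\tilde J)\|^2\le Cn .
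\end{equation}
So $H:=H(\tilde J)$ and the martingale $S(\tilde J)$ are $\Ob(1)$. Since $\chi_t$ is linear in $\tilde J$, the same bounds show that $S(\cdot)$ and $H(\cdot)$ are polynomials whose coefficients are $\Ob(1)$. This proves the last claim. It remains to bound $H^{-1}$.

We first record a small-ball bound. Let $Y=y+\sum_sM_s\nu_s$ be a vector of any dimension, with $y$ and $M_s$ nonrandom, and let $\varsigma^2:=\sum_s\|M_s\|_F^2$. Let $\{\tilde\nu_s\}$ be an independent copy of $\{\nu_s\}$. By symmetrisation and the Khintchine--Kahane and Minkowski inequalities,
\[
\E\|Y\|\ge c\,\E\Bigl(\sum_s\|M_s(\nu_s-\tilde\nu_s)\|^2\Bigr)^{1/2}\ge c\Bigl(\sum_s\{\E\|M_s(\nu_s-\tilde\nu_s)\|\}^2\Bigr)^{1/2}\ge c\varsigma .
\]
The last step uses $\inf_{\|x\|=1}\E|x^\T\nu_s|>0$. Also $\E\|Y\|\ge\|y\|$, so $(\E\|Y\|)^2\ge c\,\E\|Y\|^2$. The Paley--Zygmund inequality now gives
\begin{equation}\label{eq:pz}
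\Prob\{\|Y\|\ge c\varsigma\}\ge c .
\end{equation}

Let $X:=n^{-1}\sum_{t<n}\chi_t^\T\Pi^+\chi_t$, where $\Pi^+$ is the pseudo-inverse. Then $\E X\le C$. Since $\chi_t$ lies in the range of $\Pi$, we have $n^{-1}\sum_{t<n}(a^\T\chi_t)^2\le X\,a^\T\Pi a$ for all $a$. Fix an integer $K\in[1,cn]$ and a small constant $c_1$, and divide the unit vectors $a$ into two classes.

Suppose $a^\T\Pi a\le c_1/K$. By Lemma~\ref{lem:norm}(i) and (iii), $n^{-1}\sum_{t<n}(a^\T N^t\zeta_0)^2\ge c(1-c_1)$. If $c_1$ is small enough, the triangle inequality gives $a^\T Ha\ge c$ on $\{X\le K\}$, simultaneously for all such $a$.

Suppose $a^\T\Pi a>c_1/K$. Take $K$ consecutive blocks in $\{1,\dots,n-1\}$, each of length $2m$, where $m:=\lfloor(n-1)/(2K)\rfloor\ge d$. Conditionally on the errors preceding a block, the values of $a^\T\zeta_t(\tilde J)$ in that block form a vector to which \eqref{eq:pz} applies. By Lemma~\ref{lem:norm}(iii), it has
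\[
\varsigma^2\ge cm\sum_{j<m}\|a^\T N^jB\|^2\ge cm(m/n)^{2d}a^\T\Pi a\ge cnK^{-2d-2}.
\]
Conditioning successively on the blocks gives $\Prob\{a^\T Ha<cK^{-2d-2}\}\le e^{-cK}$. On $\{X\le K\}$ we have $\|H\|\le CK$, so that $a\mapsto(a^\T Ha)^{1/2}$ has Lipschitz constant $CK^{1/2}$. A union bound over a net of the second class, of mesh $cK^{-d-2}$, therefore yields
\[
\Prob\{\|H^{-1}\|>CK^{2d+2}\}\le\Prob\{X>K\}+CK^{d(d+2)}e^{-cK},\qquad1\le K\le cn .
\]
The first term on the right is at most $C/K$ in general, and at most $C_jK^{-j}$ for every $j$ with Gaussian errors. Since $\kappa^{-1}\le n^{1/2}$, this range of $K$ suffices for $H^{-1}=\Ob(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
By NU2 and the compactness of $\HH$, $\Psi(x)^{-1}$ is uniformly bounded on a disc of radius $1+c$. Its coefficients thus decay at a uniform geometric rate. Also by NU2, the variance of the stacked vector $(w_1,\dots,w_n)$ lies between $M^{-3}I$ and $M^3I$.

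\textbf{(i).} The variance bounds give the claims on $\E H_W$, $S_W$ and $H_W$. The matrix $H_W-\E H_W$ is a geometrically weighted sum of centred averages of $\nu_{t-i}\nu_{t-j}^\T$. Each such average is bounded in $L^1$, tends to zero in $L^1$, and has $L^1$ norm at most $Cn^{-1/2}$ in the Gaussian case. The remaining claims follow from (O2) and (O3).

\textbf{(ii).} Write $\bar\zeta_t:=\zeta_t(J)$. For $0\le j\le k$, the function $x^j\Psi(x)^{-1}-\Psi(1)^{-1}$ is $(1-x)$ times a uniformly bounded analytic function on the unit disc. This gives the Beveridge--Nelson decomposition
\[
w_{t-j}=J\nu_t+\omega_{j,t}-\omega_{j,t-1},\qquad t\ge1,
\]
where $\omega_{j,0}=0$, and $(\omega_{j,1},\dots,\omega_{j,n})$ has mean zero and variance at most $CI$. Summation by parts yields
\[
\sum\bar\zeta_{t-1}w_{t-j}^\T=\sum\bar\zeta_{t-1}\nu_t^\T J^\T+\bar\zeta_n\omega_{j,n}^\T-\sum(\bar\zeta_t-\bar\zeta_{t-1})\omega_{j,t}^\T .
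\]
By \eqref{eq:energy}, the first two terms have $L^1$ norm at most $Cn^{1/2}$. Since $\bar\zeta_t-\bar\zeta_{t-1}=(N-I)\bar\zeta_{t-1}+BG^\T J\nu_t$, Lemma~\ref{lem:norm}(ii) gives $\sum\E\|\bar\zeta_t-\bar\zeta_{t-1}\|^2\le Cn\kappa^2$. So the third term has $L^1$ norm at most $Cn\kappa$.

\textbf{(iii).} The same decomposition with $j=0$ gives
\[
\zeta_t-\bar\zeta_t=BG^\T\omega_{0,t}+(N-I)\sum_{i=0}^{t-2}N^iBG^\T\omega_{0,t-1-i}.
\]
By Lemma~\ref{lem:norm}(i) and (ii), $\E\|\zeta_t-\bar\zeta_t\|^2\le C\kappa^2$ for $t\le n$. The claim on $S_Z$ follows from the orthogonality of martingale differences. That on $H_Z$ follows from the Cauchy--Schwarz inequality and (ii). Lemma~\ref{lem:gram}, (i) and (O2) then bound $H_Z^{-1}$.

\textbf{(iv).} This follows from \eqref{eq:zeta} and Lemma~\ref{lem:norm}(ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Put $x:=\Upsilon^{-1}[a,b]$, and define $\tilde g$ by
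\begin{equation}\label{eq:gtilde}
I+n^{-1/2}\tilde g=\Upsilon^{-1}UV'U^\T\Upsilon^{-\T}.
\end{equation}
By Lemma~\ref{lem:pert}, $x=[J^{-1}h,\Upsilon^{-1}f]+\Ob(\kappa)$ and $\tilde g=g+\Ob(\kappa)$. For $t\le k$, both $Ue_t'-e_t$ and $n^{-1/2}[a,b]Z_{t-1}$ are $\Ob(\kappa)$ by Lemma~\ref{lem:mom}(iv), so \eqref{eq:resid} holds there with an error $\Ob(\kappa)$. Hence
\[
\mathbf S:=\sum(\Upsilon^{-1}Ue_t')(\Upsilon^{-1}Ue_t')^\T=nI+n^{1/2}S_V-xS_Z^\T-S_Zx^\T+xH_Zx^\T+\Ob(\kappa).
\]
Since $\det U=1$,
\[
\mathcal L_n(\vartheta')-\mathcal L_n(\vartheta)=-\tfrac n2\log\det(I+n^{-1/2}\tilde g)-\tfrac12\tr\{(I+n^{-1/2}\tilde g)^{-1}\mathbf S\}+\tfrac12\tr(nI+n^{1/2}S_V).
\]
Outside a negligible event, $\|n^{-1/2}\tilde g\|\le\frac12$. Expanding the logarithm and the inverse to second order gives $\Q(x;S_Z,H_Z)+\frac12\Q(\tilde g;S_V,I)+\Ob(\kappa)$. Now apply Lemma~\ref{lem:mom}. Every bound involving $\vartheta'$ holds pathwise, so its dependence on the data plays no role.
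\end{proof}

\section{Comparison of experiments}

The errors are Gaussian in this appendix. We use Le Cam's randomisation theorem in the following form (Le Cam, 1986, Ch.~2; Torgersen, 1991, Ch.~6). For dominated experiments on Euclidean sample spaces, $\Delta(\mathcal E,\mathcal F)$ is the supremum of the absolute difference between their minimal Bayes risks. The supremum is over all finitely supported priors, finite action spaces and losses with values in $[0,1]$.

\begin{lem}\label{lem:post}
Let $\mathcal E$ and $\mathcal F$ have positive Lebesgue densities $p_\vartheta$ and $q_\vartheta$. For each $\vartheta$, fix a joint law for $(Y,Y^*)$ with these marginals. Draw $\vartheta$ from a finitely supported prior, and then draw $(Y,Y^*)$. Given all of these, draw $\vartheta^{(1)}$ from the posterior based on $Y$ alone, and $\vartheta^{(2)}$ from the posterior based on $Y^*$ alone. Put
\[
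\mathcal D(\vartheta'):=\log\frac{p_{\vartheta'}(Y)}{p_\vartheta(Y)}-\log\frac{q_{\vartheta'}(Y^*)}{q_\vartheta(Y^*)} .
\]
Then $(\vartheta^{(1)},Y)$ has the law of $(\vartheta,Y)$, and $(\vartheta^{(2)},Y^*)$ has the law of $(\vartheta,Y^*)$. Moreover, with the supremum taken over the priors,
\[
\Delta(\mathcal E,\mathcal F)\le\sup\sum_{i=1}^2\E\min\{|\mathcal D(\vartheta^{(i)})|,1\}.
\]
\end{lem}

The likelihoods therefore need to be compared only at posterior draws. The next result shows that such draws are local to the true parameter, whatever the prior.

\begin{lem}\label{lem:conc}
Let $\vartheta$ have a finitely supported prior, and let $Y$ be the data in any of the four experiments of Theorem~\ref{thm:upper}. If $(\vartheta',Y)$ has the same law as $(\vartheta,Y)$, then $(h,f,g)=\Ob(1)$, uniformly over priors.
\end{lem}

In the VAR, the statistics that carry information on $\theta$ and on $\eta$ are built from the same errors. In $\PP_n(\delta)$ they are built from independent errors. The last result bridges this gap.

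\begin{lem}\label{lem:decouple}
For each $\vartheta$, one can construct three arrays $\nu$, $\nu^\circ$ and $\nu^*$, each of $n$ i.i.d.\ $\mathrm N[0,I_p]$ vectors, such that $\nu^\circ$ and $\nu^*$ are independent and
\[
\E\bigl\{\|S_W-S_W^\circ\|^2+\|S_V-S_V^\circ\|^2+\|S(J)-S^*(J)\|^2+\|H(J)-H^*(J)\|^2\bigr\}\le C\kappa^2 .
\]
Here a superscript indicates the array from which a statistic is computed.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:post}]
The equalities in law hold by the definition of a posterior. Let $\pi_1$ and $\pi_2$ be the two posteriors. A minimal Bayes risk is the expectation of the minimal posterior loss, which is 1-Lipschitz in the posterior with respect to $\TV$. The two Bayes risks therefore differ by at most $\E\TV(\pi_1,\pi_2)$.

By Bayes' rule, $\mathrm d\pi_1/\mathrm d\pi_2=e^{\mathcal D}/\beta$, where $\beta>0$ does not depend on $\vartheta'$. If $\beta\ge1$, then
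\[
\TV(\pi_1,\pi_2)=\int(1-\beta e^{-\mathcal D})_+\,\mathrm d\pi_1\le\int(1-e^{-\mathcal D})_+\,\mathrm d\pi_1\le\int\min\{|\mathcal D|,1\}\,\mathrm d\pi_1 .
\]
If $\beta<1$, then in the same way $\TV(\pi_1,\pi_2)=\int(1-e^{\mathcal D}/\beta)_+\,\mathrm d\pi_2\le\int\min\{|\mathcal D|,1\}\,\mathrm d\pi_2$. Add the two bounds and take expectations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
In each experiment we find a function $\mathcal R$ of the parameter and the data with $\mathcal R(\vartheta,Y)=\Ob(1)$. The equality in law then gives $\mathcal R(\vartheta',Y)=\Ob(1)$.

\emph{The VAR.} Use only the dates $t>k$. Let $P$ be the orthogonal projection onto the column space of the regressors $(y_{t-1},\dots,y_{t-k},1,t)$. Let $\hat\Sigma$ be $n^{-1}$ times the residual sum of squares matrix from regressing $y_t$ on them. Let $\boldsymbol\varepsilon(\vartheta')$ have rows $(T_{A'}^{-1}e_t')^\T$, put $\Sigma(\vartheta'):=T_{A'}^{-1}V'T_{A'}^{-\T}$, and define
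\[
\mathcal R(\vartheta',Y):=\|P\boldsymbol\varepsilon(\vartheta')\hat\Sigma^{-1/2}\|_F+n^{1/2}\|\hat\Sigma^{-1/2}\Sigma(\vartheta')\hat\Sigma^{-1/2}-I\| .
\]
Since $\Lambda$ is invertible, the regressors are a nonsingular linear transformation of $Z_{t-1}$. So, for $\Xi:=\hat\Sigma^{-1/2}T_A^{-1}\Upsilon$, Lemma~\ref{lem:mom} gives
\[
(\Xi^\T\Xi)^{-1}=n^{-1}\sum_{t>k}\nu_t\nu_t^\T-n^{-1}S_ZH_Z^{-1}S_Z^\T=I+\Ob(n^{-1/2}).
\]
Thus $\Xi$ and $\Xi^{-1}$ are $\Ob(1)$, and
\[
\mathcal R(\vartheta,Y)=\|\Xi S_ZH_Z^{-1/2}\|_F+n^{1/2}\|\Xi\Xi^\T-I\|=\Ob(1).
\]
By \eqref{eq:resid}, the columns of $\boldsymbol\varepsilon(\vartheta)-\boldsymbol\varepsilon(\vartheta')$ lie in the range of $P$. With $\tilde g$ as in \eqref{eq:gtilde}, the triangle inequality gives
\[
\|\Xi\Upsilon^{-1}[a,b]H_Z^{1/2}\|_F+\|\Xi\tilde g\Xi^\T\|\le\mathcal R(\vartheta,Y)+\mathcal R(\vartheta',Y)=\Ob(1).
\]
So $(a,b,\tilde g)=\Ob(1)$. Lemma~\ref{lem:pert}(iii) and (O2) give $(h,f)=\Ob(1)$. Lemma~\ref{lem:pert}(i) then gives $g=\tilde g+\Ob(\kappa)$.

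\emph{The predictive regression.} Let $P^*$ project onto the column space of the regressors $s_{t-1}^*$, and let $\boldsymbol\xi(\theta')$ have rows $(y_t^*-\theta's_{t-1}^*)^\T$. Define
\[
\mathcal R(\vartheta',Y):=\|P^*\boldsymbol\xi(\theta')\|_F+n^{1/2}\|\hat\eta-\eta'\| .
\]
Lemma~\ref{lem:mom}(i), applied to the first stage, gives $\hat\eta-\eta=\Ob(n^{-1/2})$. We may write $\xi_t=\hat J\nu_t^*$, where $\nu^*$ is independent of the first stage and
\begin{equation}\label{eq:Jhat}
\hat J:=\hat\Omega^{1/2}\Omega^{-1/2}J=J+\Ob(n^{-1/2}),\qquad\|\hat J\|+\|\hat J^{-1}\|\le C .
\end{equation}
Lemma~\ref{lem:gram} applies conditionally on the first stage, so $\|P^*\boldsymbol\xi(\theta)\|_F=\|\hat JS^*(\hat J)H^*(\hat J)^{-1/2}\|_F=\Ob(1)$. The triangle inequality now gives $\|hH^*(\hat J)^{1/2}\|_F+n^{1/2}\|\eta'-\eta\|=\Ob(1)$, which suffices. When $\eta$ is known, the same argument applies with $\hat\eta=\eta$.
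\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
Regard $\nu$ as a vector in $\mathbb{R}^{np}$. The variance of $(\operatorname{vec}S_W,\operatorname{vech}S_V)$ is block diagonal. Its blocks are $\E H_W\otimes I_p$ and a diagonal matrix with entries 1 and 2. Let $X$ be this vector standardised to have identity variance; the standardisation and its inverse are bounded. Since $\{w_t\}$ is a bounded linear transformation of $\nu$,
\[
X_i=\nu^\T Q_i\nu-\tr Q_i,\qquad Q_i\text{ symmetric},\qquad\|Q_i\|\le Cn^{-1/2}.
\]
Let $T$ collect the entries of $S(J)$ and $H(J)$. These are polynomials of degree at most two, with bounded variance.

We claim that $\|\cov(X,T)\|\le C\kappa$. The covariances between $S(J)$ and $S_W$ are zero or entries of $\E n^{-1}\sum\zeta_{t-1}(J)W_{t-1}^\T$, which Lemma~\ref{lem:mom}(ii) bounds. Those between $S(J)$ and $S_V$ vanish, because $\nu_t$ has zero third moments. For $\|a\|\le2$, the quadratic part of $a^\T H(J)a$ is $\nu^\T K\nu$ with $K\ge0$ and $\tr K\le C$. Its covariance with $X_i$ is $2\tr(KQ_i)$, of modulus at most $Cn^{-1/2}$. Polarisation completes the proof of the claim.

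Gaussian integration by parts gives $\E[X_i\phi(\nu)]=\E[\nabla\phi(\nu)^\T Q_i\nu]$. Put $\tau_{ij}:=(\nabla X_j)^\T Q_i\nu$ and $\rho_{il}:=(\nabla T_l)^\T Q_i\nu$, so that $\E\tau=I$ and $\E\rho=\cov(X,T)$. If $\phi=\nu^\T K\nu+\ell^\T\nu+\text{const}$ with $K$ symmetric, then
\[
\var(\nabla\phi^\T Q_i\nu)=2\|KQ_i+Q_iK\|_F^2+\|Q_i\ell\|^2\le4\|Q_i\|^2\var(\phi).
\]
It follows that
\begin{equation}\label{eq:stein}
\E\|\tau-I\|_F^2+\E\|\rho\|_F^2\le C\kappa^2 .
\end{equation}

Let $\tilde X\sim\mathrm N[0,I]$ be independent of $\nu$. For $\alpha\in[0,\pi/2]$, let $\mu_\alpha$ be the law of $Y_\alpha:=(X\cos\alpha+\tilde X\sin\alpha,\,T)$. Let $\varphi$ be smooth with compact support. Below, its derivatives are evaluated at $Y_\alpha$; the indices $i,j$ refer to the first block of coordinates, and $l$ to the second. Integrating by parts in $\nu$ and $\tilde X$, and then in reverse in $\tilde X$,
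\begin{align*}
\frac{\mathrm d}{\mathrm d\alpha}\E\varphi(Y_\alpha)&=\sum_i\E[\partial_i\varphi\,(\tilde X_i\cos\alpha-X_i\sin\alpha)]\\
&=-\sin\alpha\sum_i\E\Bigl[\cos\alpha\sum_j\partial_i\partial_j\varphi\,(\tau-I)_{ij}+\sum_l\partial_i\partial_l\varphi\,\rho_{il}\Bigr]=\E[\nabla\varphi^\T\mathbf v_\alpha],
\end{align*}
where $\mathbf v_\alpha:=-(\cos\alpha\,(\tau-I)^\T\tilde X,\ \rho^\T\tilde X)$. Thus $\mu_\alpha$ solves the continuity equation with velocity field $\E[\mathbf v_\alpha\mid Y_\alpha]$. By \eqref{eq:stein}, this field has $L^2(\mu_\alpha)$ norm at most $C\kappa$.

For a weakly continuous solution of that equation with finite second moments, the quadratic Wasserstein distance $\mathcal W_2$ between its endpoints is at most the integral of the $L^2$ norm of its velocity (Ambrosio, Gigli and Savar\'e, 2008, Thm.~8.3.1). Hence the law of $(X,T)$ is within $C\kappa$ of $\mathrm N[0,I]\otimes\mathrm{law}(T)$ in $\mathcal W_2$. Taking first marginals, $\mathrm{law}(X)$ is within $C\kappa$ of $\mathrm N[0,I]$. So the law of $(X,T)$ is within $C\kappa$ of $\mathrm{law}(X)\otimes\mathrm{law}(T)$.

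Take an optimal coupling $((X,T),(X^\circ,T^*))$ of these two laws. Conditionally on it, draw $\nu$, $\nu^\circ$ and $\nu^*$ independently, from the laws of a standard Gaussian array given the values $(X,T)$, $X^\circ$ and $T^*$ of the respective statistics. As $X^\circ$ and $T^*$ are independent, so are $\nu^\circ$ and $\nu^*$.
\end{proof}

\section{Proofs of theorems}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{(i).} Couple the experiments by taking $e_t=\Upsilon\nu_t$ and $\xi_t=J\nu_t$. The loglikelihood ratio of the predictive regression is then exactly $\Q(J^{-1}h;S(J),H(J))$. Let $\vartheta'$ be either posterior draw in Lemma~\ref{lem:post}. We have $f=0$ and $g=0$, and $h=\Ob(1)$ by Lemma~\ref{lem:conc}. So $\mathcal D(\vartheta')=\Ob(\kappa)$ by Lemma~\ref{lem:exp}. The result follows from (O4) and Lemma~\ref{lem:post}.

\textbf{(ii).} Take $(\nu,\nu^\circ,\nu^*)$ from Lemma~\ref{lem:decouple}. Generate the VAR from $\nu$ and the first stage from $\nu^\circ$. Generate the second stage from $\xi_t=\hat J\nu_t^*$, with $\hat J$ as in \eqref{eq:Jhat}. Since $\nu^*$ is independent of $\nu^\circ$ and $\hat J\hat J^\T=\hat\Omega$, the two stages have the law required in $\PP_n(\delta)$.

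Let $\vartheta'$ be either posterior draw, so that $(h,f,g)=\Ob(1)$ by Lemma~\ref{lem:conc}. The loglikelihood ratio of the first stage is that of a VAR driven by $\nu^\circ$, evaluated at $(\theta,\eta')$. By Lemma~\ref{lem:exp} it equals
\[
\Q(\Upsilon^{-1}f;S_W^\circ,\E H_W)+\tfrac12\Q(g;S_V^\circ,I)+\Ob(\kappa).
\]
By \eqref{eq:Jhat} and Lemma~\ref{lem:gram}, that of the second stage is
\[
\Q(\hat J^{-1}h;S^*(\hat J),H^*(\hat J))=\Q(J^{-1}h;S^*(J),H^*(J))+\Ob(\kappa).
\]
Subtracting both from the expansion in Lemma~\ref{lem:exp} gives
\[
|\mathcal D(\vartheta')|\le\Ob(1)\bigl\{\kappa+\|S_W-S_W^\circ\|+\|S_V-S_V^\circ\|+\|S(J)-S^*(J)\|+\|H(J)-H^*(J)\|\bigr\}.
\]
By Lemma~\ref{lem:decouple} and (O4), $\E\min\{|\mathcal D(\vartheta')|,1\}\le C\kappa$ uniformly over priors. Apply Lemma~\ref{lem:post}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\Lambda=\lambda I_q$ with $\lambda=1-\delta$. Choose the deterministic coefficients so that \eqref{eq:tri} holds for $z_t-z_0$ without intercept or trend; we may then suppose $z_0=0$. We perturb only parameters that link the first coordinates of $y_{1t}$ and $z_t$. The other coordinates are independent of these two and have a fixed law. We therefore write the argument for $r=q=1$, with $z_t=\lambda z_{t-1}+v_t$ and $v_t=\nu_{2t}$.

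\textbf{(i).} For $i,j\in\{0,1\}$, consider
\[
y_{1t}=i\kappa n^{-1/2}z_t+jn^{-1/2}v_t+\nu_{1t}.
\]
Here $\theta$ depends only on $i$, and $\eta$ only on $j$. We have $\psi=0$, while $V$ has determinant one and trace at most $5/2$. So its eigenvalues lie in $[\frac12,2]$, and $\eta\in\HH$. Give $(i,j)$ the uniform prior.

Compare the Bayes risks for estimating $(i+j)/2$ and $(i+1-j)/2$ under squared error loss, with actions in $[0,1]$. Their difference is the expected posterior covariance of $i$ and $j$. In a separable experiment the posterior is a product measure, so this difference is zero. Let $\mathsf L_{ij}$ be the likelihood ratios in the VAR relative to $(0,0)$. Each Bayes risk changes by at most $\Delta$ between the experiments, and so
\begin{equation}\label{eq:lb}
2\Delta[\VV_n(\delta),\mathcal F]\ge\frac14\Bigl|\E_{00}\frac{\mathsf L_{10}\mathsf L_{01}-\mathsf L_{11}}{1+\mathsf L_{10}+\mathsf L_{01}+\mathsf L_{11}}\Bigr| .
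\end{equation}
Direct calculation gives $\mathsf L_{11}=\mathsf L_{10}\mathsf L_{01}\exp(-\kappa n^{-1}\sum z_tv_t)$. Since $2z_tv_t=v_t^2+z_t^2-\lambda^2z_{t-1}^2$ and $z_0=0$, we have $\sum z_tv_t\ge\frac12\sum v_t^2$ on every sample path. The integrand in \eqref{eq:lb} is therefore nonnegative.

Next, $\kappa^2n^{-1}\sum\E z_t^2\le\kappa^2\min\{n,\delta^{-1}\}\le2$ and $n^{-1}\sum\E v_t^2=1$. Hence $\E_{00}|\log\mathsf L_{10}|+\E_{00}|\log\mathsf L_{01}|\le C$. By the Markov and Paley--Zygmund inequalities, there is an event of probability at least $c$ on which both logarithms are bounded by $C$ and $n^{-1}\sum v_t^2\ge\frac12$. On that event the integrand is at least $c(1-e^{-\kappa/4})\ge c\kappa$.

\textbf{(ii).} Let the null be $y_{1t}=\nu_{1t}$. With $A_n:=a\{(1-\lambda^2)/n\}^{1/2}$, and $z_t=v_t=0$ for $t\le0$, let the alternative be
\[
y_{1t}=A_n\lambda^kz_{t-k}+\nu_{1t}.
\]
Then $y_{1t}-A_nz_t=\nu_{1t}-A_n\sum_{j=0}^{k-1}\lambda^jv_{t-j}$. So this is the model \eqref{eq:tri} with $A=A_n$ and $e_t=(\nu_{1t}-A_n\nu_{2t},\nu_{2t})^\T$. The upper right entry of $\Psi_j$ is $-A_n\lambda^j$ for $1\le j<k$, and all other lag coefficients are zero. Hence $\eta^n\to\eta^0=(0,I)$, and $\eta^n\in\HH$ for large $n$.

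Under the null, the loglikelihood ratio is $A_n\lambda^k\sum z_{t-k}\nu_{1t}-\frac12A_n^2\lambda^{2k}\sum z_{t-k}^2$. It converges in law to $\mathrm N[-\frac12\lambda^{2k}a^2,\lambda^{2k}a^2]$. The Neyman--Pearson lemma and Le Cam's third lemma give the stated bound on power.

In $\PP_n(\delta)$, $\hat\Omega\to I$ in probability along any sequence tending to $\eta^0$. The regressor is a stable autoregression with limiting variance $(1-\lambda^2)^{-1}$. By the martingale central limit theorem, the $t$ statistic converges in law to $\mathrm N[0,1]$ at $\theta^0$ and to $\mathrm N[a,1]$ at $\theta^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quasi}]
The criteria do not depend on $(\mu_0,\mu_1)$, so set these to zero. Then $F$, $\Gamma$ and $N$ are block diagonal, with a $q\times q$ block for $z_t$ and a $2\times2$ block for $(1,t)$. The least squares residual variance $\hat\Sigma$ satisfies
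\[
\Upsilon^{-1}T_A\hat\Sigma T_A^\T\Upsilon^{-\T}=n^{-1}\sum\nu_t\nu_t^\T-n^{-1}S_ZH_Z^{-1}S_Z^\T=I+o_p(1)
\]
by Lemma~\ref{lem:mom}. So $\sigma_n=o_p(1)$ for this choice of weight.

Let $\theta'$ have first $q$ columns given by $(A',\Lambda')$, and last two columns zero. Then $h=[h_z,0]$. By Lemma~\ref{lem:norm}(iii), the first block of $\Gamma$ is at most $C\Gamma_z$, and so $\|h\|\le CM'$. Only the first block of $\zeta_t$ enters $h\zeta_t$. That block, like $y_t$, is zero for $t\le0$, and so satisfies \eqref{eq:zeta} at all dates. Hence \eqref{eq:resid} holds for all $t\ge1$.

The last two entries of $\zeta_{t-1}$ span the constant and trend. Minimising over $(m_0,m_1)$ thus amounts to adding $[0,\mathbf m]$ to $a$, with $\mathbf m\in\mathbb{R}^{p\times2}$ free. The residuals in $\ell_n$ are then
\[
T_A^{-1}\Upsilon(\nu_t-n^{-1/2}xZ_{t-1}),\qquad x:=\Upsilon^{-1}\bigl[a+[0,\mathbf m],\ b\bigr],
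\]
and $T_A^{-1}\Upsilon$ is a square root of $\Sigma$. Let $\mathcal C_n(h,f,\mathbf m)$ be the criterion before $\mathbf m$ is concentrated out, less its value at the true parameters. Define
\[
\mathcal C_n^0(h,f,\mathbf m):=\Q\bigl(J^{-1}h+\Upsilon^{-1}[0,\mathbf m];S(J),H(J)\bigr)+\Q(\Upsilon^{-1}f;S_W,H_W).
\]
By Lemma~\ref{lem:pert}(i) and (ii), $\|a-\Psi(1)h\|+\|b-f\|\le C\kappa(1+\|f\|)$ for every $f$, where $C$ now also depends on $M'$. Lemmas~\ref{lem:gram} and~\ref{lem:mom} then provide a random variable $K_n=O_p(1)$, with $K_n\ge1$, such that for all $\|\pi\|\le M'$ and all $(f,\mathbf m)$,
\begin{gather*}
|\mathcal C_n-\mathcal C_n^0|\le(\kappa+\sigma_n)K_n(1+\|f\|^2+\|\mathbf m\|^2),\\
\mathcal C_n^0(h,f,\mathbf m)\le K_n-K_n^{-1}(\|f\|^2+\|\mathbf m\|^2),\qquad\mathcal C_n^0(h,0,0)\ge-K_n .
\end{gather*}
With probability approaching one, $(\kappa+\sigma_n)K_n^2\le\frac12$. Both functions are then maximised over $(f,\mathbf m)$ within a ball of radius $CK_n$. Their maxima therefore differ by $(\kappa+\sigma_n)O_p(1)$, uniformly in $\pi$.

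The maximum over $\mathbf m$ of the first term of $\mathcal C_n^0$ is $\ell_n^{\mathrm{PR}}(A',\Lambda')$ plus a quantity free of $\pi$. The second term of $\mathcal C_n^0$ is free of $\pi$. Subtracting the values at $\pi=0$ proves the first claim. Holding $f$ fixed and maximising over $\mathbf m$ alone proves the second.

Finally, the maximising $\psi'$ is $\psi+O_p(n^{-1/2})$, uniformly in $\pi$. So with probability approaching one, the zeros of $\det\Psi'$ have modulus at least $1+c$. With a subscript $11$ denoting the first diagonal block, $\Lambda'$ is similar to $N_{11}+n^{-1/2}\Gamma_{11}^{-1/2}G^\T h_z$, which is $I_q+O(\kappa)$ by Lemma~\ref{lem:norm}(ii). By Proposition~\ref{prop:tri}, the eigenvalues of $\Lambda'$ are then the $q$ largest roots of the maximising VAR, as asserted after the theorem.
\end{proof}

\end{document}
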